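# Stam inequalities for the $L_1$-Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Jog introduced the $L_1$-Fisher information $I_1$, a total variation of the density that plays the role of surface area. We ask how it behaves when independent random vectors in $\mathbb R^n$ are added. In the first part of the paper we prove that $I_1(\sum X_i)^{-2}\ge\frac12\sum I_1(X_i)^{-2}$, and that $\frac12$ is optimal in every dimension. In the second part we measure the gradient in an arbitrary norm. Our main result is that the inequality then holds with $\frac12$ replaced by $c\log^{-10}(4n)$, with no assumption on the summands besides independence. A logarithmic loss is unavoidable: among unconditional norms the worst constant has order exactly $1/\log(4n)$. We also prove a Cramér–Rao inequality for arbitrary norms whose dependence on the dimension has optimal order.

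## 1 Introduction

Classical Fisher information obeys two basic inequalities. It is superadditive over marginals [9], and for independent random vectors it satisfies Stam's inequality [19]:
$$
\frac1{I(X_1+\dots+X_N)}\ge\sum_{i=1}^N\frac1{I(X_i)}. \tag{1}
$$
Uniform distributions on sets have infinite Fisher information, so Hao and Jog [12] proposed to use instead
$$
I_1(X)=\sum_{l=1}^n I_1(X)_{e_l},\qquad I_1(X)_v=\lim_{\epsilon\to0^+}\int\frac{|f(x)-f(x-\epsilon v)|}{\epsilon}\,dx,
$$
where $f$ is the density of $X$. They proved that $I_1$ is superadditive. They also showed that for $X$ uniform on a polytope $K$ with outer normal $\nu$,
$$
I_1(X)=\frac1{V_n(K)}\int_{\partial K}\|\nu\|_1\,dS. \tag{2}
$$

Does the second inequality also have an $L_1$ form? The $\ell_1$ norm in (2) comes from a choice of slicing directions, and every norm defines a surface area, so we ask this for all norms. Put $J(X)=\int\|\nabla f\|$. This quantity scales as an inverse length, and the counterpart of (1) is
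$$
J(X_1+\dots+X_N)\le\kappa\Big(\sum_{i=1}^NJ(X_i)^{-2}\Big)^{-1/2}. \tag{3}
$$
The *Stam constant* $\kappa$ of the norm is the least number for which (3) holds for all $N$ and all independent $X_1,\dots,X_N$.

The usual proof of (1) writes the score of the sum as a conditional expectation of an average of independent scores, and then uses orthogonality. This does not give (3). A first moment alone gives no rate in the law of large numbers, and in a norm such as $\ell_1$ independent vectors need not cancel at all.

The closest earlier results on sums are one-dimensional. Bobkov and Chistyakov [7] used Ball's cube slicing theorem [3] to bound the maximum of the density of a sum. For unimodal densities whose convolution is unimodal, their bound is (3) with $\kappa=\sqrt2$. Bobkov, Chistyakov and Götze [8] wrote densities of bounded variation as mixtures of uniform ones, and proved for independent real variables that
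$$
I(X_1+X_2+X_3)\le\frac12\sum_{i<j}I_1(X_i)I_1(X_j). \tag{4}
$$
Together with (1), this gives (3) on the line with a non-sharp constant. Bobkov [5, 6] treated higher moments of the score and higher derivatives. Applying these results along lines and using John's theorem gives $\kappa=O(\sqrt n)$ for a general norm. We know of no better bound in the literature.

Our contributions are the following. Throughout, $\gamma=\log(4n)$.

* *Sharp bounds for special norms.* Theorem 1 shows that $\kappa=\sqrt2$ for every norm that embeds isometrically in $L_1$. This covers $I_1$ and Euclidean surface area. Theorem 2 shows that $\kappa\le C\sqrt\gamma$ for unconditional norms, and that $\kappa$ has order $\sqrt{\min(q,\gamma)}$ for $\ell_q^n$ with $2\le q\le\infty$.
* *A Cramér–Rao inequality.* Theorem 3 shows, for every norm, that a Gaussian minimizes $J$ among vectors of given finite covariance, up to a factor $33\sqrt\gamma$. The order of this factor is optimal. The theorem extends Bizeul's mean width bound [4] from symmetric convex bodies to distributions with no convexity.
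* *Stam's inequality for all norms.* Theorem 4, our main result, shows that $\kappa\le C\gamma^5$ for every norm on $\mathbb R^n$. We do not determine the best power of $\gamma$, which lies between $1/2$ and $5$.

Section 2 contains the results that follow from slicing by lines. Section 3 treats arbitrary norms, and Section 4 lists open problems.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the given norm. Its dual unit ball is $L$, so that $\|x\|=\max_{y\in L}x\cdot y$. The orthogonal projection onto a subspace $F$ is $P_F$, the positive semidefinite order is $\preceq$, and $G$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Bounds from slices by lines

### 2.1 Background on the $L_1$-Fisher information

We use the dual description of total variation, which applies to every distribution.

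**Definition 1.** For a random vector $X$ and a unit vector $v$, let
$$
J(X)=\sup_\Phi\mathbb E\operatorname{div}\Phi(X),\qquad I_1(X)_v=\sup_\phi\mathbb E\,\partial_v\phi(X).
$$
The suprema are over smooth compactly supported maps $\Phi:\mathbb R^n\to L$ and $\phi:\mathbb R^n\to[-1,1]$.

By standard facts on functions of bounded variation [1], $J(X)$ is finite exactly when $X$ has a density of bounded variation, and $I_1(X)_v$ then agrees with the limit in Section 1. For the $\ell_1$ norm, $L$ is a cube and $J=I_1$. We interpret $\infty^{-2}$ as $0$.

Call $X$ *regular* if it is the sum of a bounded random vector and an independent nondegenerate Gaussian. Its density $f$ is then smooth and positive, and its score $\rho=\nabla\log f$ is Lipschitz. Writing $\rho_X=\rho(X)$, we have
$$
J(X)=\mathbb E\|\rho_X\|,\qquad I_1(X)_v=\mathbb E|\rho_X\cdot v|.
$$
Sums of independent regular vectors are regular, and $\rho_{X+Y}=\mathbb E[\rho_X\mid X+Y]$.

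**Lemma 1** (Proof in Appendix A)**.**

(a) *For any random element $\omega$, we have $J(X)\le\mathbb EJ(X\mid\omega)$, where $J$ on the right is applied to the conditional law. The same holds for $I_1(\cdot)_v$. In particular, $J(X+Y)\le J(X)$ for independent $X,Y$.*

(b) *$J$ is lower semicontinuous under convergence in distribution.*

(c) *If $J(X)<\infty$, there are regular $X^{(k)}\to X$ in distribution with $J(X^{(k)})\to J(X)$. If $X$ has finite covariance, the covariances converge too.*

It therefore suffices to prove (3) for regular summands. For these we write
$$
S=\sum_iX_i,\qquad A=\sum_iJ(X_i)^{-2},\qquad p_i=\frac{J(X_i)^{-2}}A.
$$
Then $\sum_i p_i=1$ and
$$
\sum_ip_i^{3/2}J(X_i)=A^{-1/2}. \tag{5}
$$

The next lemma is the mixture representation of [8], applied on each line parallel to $v$.

**Lemma 2** (Proof in Appendix A)**.** *Let $X$ be regular and $v$ a unit vector. There is a random element $\omega$ such that, given $\omega$, the vector $X$ is uniform on a segment parallel to $v$. The length $\lambda$ of this segment satisfies $\mathbb E[2/\lambda]=I_1(X)_v$.*

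For independent $X_i$ we always take the pairs $(X_i,\omega_i)$ to be independent.

### 2.2 The sharp inequality

**Theorem 1.** *Suppose that $\|x\|=\int|x\cdot v|\,d\mu(v)$ for a finite positive measure $\mu$ on the unit sphere. Then $\kappa=\sqrt2$. In particular, independent random vectors in $\mathbb R^n$ satisfy*
$$
\frac1{I_1(X_1+\dots+X_N)^2}\ge\frac12\sum_{i=1}^N\frac1{I_1(X_i)^2}.
$$
*No norm has $\kappa<\sqrt2$.*

*Proof.* Fix $v$ and apply Lemma 2 to each summand. Given all the $\omega_i$, the sum $S$ lies on a line parallel to $v$. Its coordinate on that line is a sum of independent uniform variables on intervals of lengths $\lambda_i$. By Ball's theorem [3], the density of such a sum is at most $\sqrt2(\sum\lambda_i^2)^{-1/2}$. This density is log-concave, so its total variation is twice its maximum.

The power mean inequality with weights $p_i$ gives
$$
\Big(\sum_i\lambda_i^2\Big)^{-1/2}=\Big(\sum_ip_i\Big(\frac{\sqrt{p_i}}{\lambda_i}\Big)^{-2}\Big)^{-1/2}\le\sum_i\frac{p_i^{3/2}}{\lambda_i}.
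$$
By Lemmas 1(a) and 2,
$$
I_1(S)_v\le\sqrt2\sum_ip_i^{3/2}I_1(X_i)_v.
$$
Integrating with respect to $\mu$ and using (5), we get $\kappa\le\sqrt2$.

For the converse, let $X_1,X_2$ be independent and uniform on $[0,\epsilon]\times[0,1]^{n-1}$. For both $X_1$ and $X_1+X_2$, the informations in the coordinate directions are $2/\epsilon,2,\dots,2$. So equality holds for $I_1$. For any norm, both vectors have $J=2\|e_1\|/\epsilon+O(1)$ as $\epsilon\to0$, which gives $\kappa\ge\sqrt2$. ∎

### 2.3 Unconditional norms

A norm is unconditional if changing the signs of coordinates leaves it unchanged. For these norms we need higher moments of the score. Bounds of this kind go back to Bobkov [5]. The form we use has the Gaussian growth rate $\sqrt q$.

**Lemma 3** (Proof in Appendix B)**.** *Let the summands be regular, let $q\ge2$, and suppose that $\max_ip_i\le1/(16q)$. Then for every unit vector $v$,*
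$$
(\mathbb E|\rho_S\cdot v|^q)^{1/q}\le C\sqrt q\sum_ip_i^{3/2}I_1(X_i)_v.
$$

**Theorem 2.** *Every unconditional norm on $\mathbb R^n$ has $\kappa\le C\sqrt\gamma$. For the $\ell_q$ norm with $2\le q\le\infty$,*
$$
c\sqrt{\min(q,\gamma)}\le\kappa\le C\sqrt{\min(q,\gamma)}.
$$

*Proof.* Fix a finite $q\ge2$. If some $p_i>1/(16q)$, then $J(S)\le J(X_i)\le4\sqrt{q/A}$.

Otherwise put $a_l=\sum_ip_i^{3/2}I_1(X_i)_{e_l}$. Jensen's inequality and unconditionality give $\|(I_1(X_i)_{e_l})_{l\le n}\|\le J(X_i)$. Hence $\|a\|\le A^{-1/2}$ by (5). Lemma 3 now yields
$$
J(S)\le\|a\|\,\mathbb E\max_l\frac{|\rho_S\cdot e_l|}{a_l}\le Cn^{1/q}\sqrt{q/A}.
$$
Taking $q=2\gamma$ proves the first assertion. For the $\ell_q$ norm we also have
$$
J(S)\le\Big(\sum_l\mathbb E|\rho_S\cdot e_l|^q\Big)^{1/q}\le C\sqrt q\,\|a\|_q\le C\sqrt{q/A}.
$$
The lower bound is the example in Appendix D. ∎

## 3 Bounds for arbitrary norms

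A general norm has no preferred directions along which to slice. Instead we pass through the Fisher information matrix $\mathbf I(X)=\mathbb E\rho_X\rho_X^T$. For $Q\succeq0$ and regular $X$, put
$$
w(Q)=\mathbb E\|Q^{1/2}G\|,\qquad W(X)=w(\mathbf I(X)).
$$
Thus $W(X)$ is the value of $J$ for a Gaussian with the same Fisher matrix as $X$. We first prove a Stam inequality for $W$. We then show that, after polylogarithmically many additions, each of $J$ and $W$ controls the other.

We use three elementary facts.

* The function $w$ is increasing and subadditive, and $w(t^2Q)=t\,w(Q)$ for $t\ge0$.
* Replacing $X$ by $TX$ and the norm by $\|T^T\cdot\|$, for invertible $T$, changes neither $J$ nor $W$. We call this a change of coordinates.
* For $y\in L$ we have $w(\mathrm{Id})\ge\mathbb E|y\cdot G|$. Therefore
$$
|y|\le2w(\mathrm{Id})\quad(y\in L),\qquad\|x\|\le2w(\mathrm{Id})\,|x|\quad(x\in\mathbb R^n). \tag{6}
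$$

### 3.1 A Cramér–Rao inequality

**Theorem 3.** *For every norm on $\mathbb R^n$ and every random vector $X$ with finite, invertible covariance $\Sigma$,*
$$
J(\Sigma^{1/2}G)=w(\Sigma^{-1})\le33\sqrt\gamma\,J(X).
$$

Appendix D shows that the order $\sqrt\gamma$ is attained.

Suppose that $X$ is uniform on $L$ and $\Sigma=\mathrm{Id}$. Then $J(X)=n$, and the theorem bounds the mean width of $L$ by $C\sqrt{n\gamma}$. That estimate is due to Bizeul [4], improving on E. Milman [15]. Paouris and Pathak [16] proved an optimal mean width bound in another position. Here we need the version with no convexity assumption on $X$. The proof uses Eldan's stochastic localization [10], and a comparison of martingales with Gaussians in the spirit of Eldan and Lehec [11].

*Proof.* We may assume that $X$ is regular and $\Sigma=\mathrm{Id}$. Let $\theta_t=tX+\beta_t$, where $\beta$ is an independent Brownian motion, and let $\mathcal F_t$ be the filtration of $\theta$. Given $\mathcal F_t$, the density of $X$ is proportional to $f(x)e^{\theta_t\cdot x-t|x|^2/2}$. Denote its mean by $a_t$ and its covariance by $\Sigma_t$. Regularity makes $\Sigma_t$ bounded, and $\mathbb E\Sigma_t\preceq\mathrm{Id}$.

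The filtering equations [13] state that $B_t=\theta_t-\int_0^ta_s\,ds$ is a Brownian motion and that $da_t=\Sigma_t\,dB_t$. The score of the conditional density has mean zero, so
$$
\mathbb E[\rho_X\mid\mathcal F_t]=ta_t-\theta_t=-\int_0^tM_s\,dB_s,\qquad M_s=\mathrm{Id}-s\Sigma_s.
$$
Take $k=\lceil16\gamma\rceil$ independent copies of this construction, and put
$$
Z_t=\sum_{j=1}^k\int_0^tM_s^j\,dB_s^j.
$$
Jensen's inequality and the triangle inequality give $\mathbb E\|Z_{1/4}\|\le kJ(X)$.

Let $R_s$ be the square of the positive part of $M_s$. Then
$$
0\preceq R_s\preceq\mathrm{Id},\qquad\mathrm{Id}-2s\Sigma_s\preceq R_s\preceq M_s^2.
$$
In particular $\mathbb ER_s\succeq\frac12\mathrm{Id}$ for $s\le1/4$. Consider a sum of independent matrices between $0$ and $\mathrm{Id}$ whose mean is at least $\mu\,\mathrm{Id}$. By the matrix Chernoff bound [20], it has an eigenvalue below $\mu/2$ with probability at most $ne^{-\mu/8}$. Hence the event
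$$
E_s=\Big\{\sum_j(M_s^j)^2\not\succeq\tfrac k4\mathrm{Id}\Big\}
$$
has probability at most $ne^{-k/16}\le1/4$.

With a further independent Brownian motion $B'$, set $Z'_t=\frac{\sqrt k}2\int_0^t1_{E_s}\,dB'_s$. Given the $k$ copies, this vector is Gaussian, so
$$
\mathbb E\|Z'_{1/4}\|=\frac{\sqrt k}2\,w(\mathrm{Id})\,\mathbb E\Big(\int_0^{1/4}1_{E_s}\,ds\Big)^{1/2}\le\frac{\sqrt k}8\,w(\mathrm{Id}).
$$

The quadratic variation of $Z+Z'$ grows at rate at least $\frac k4\mathrm{Id}$. The function
$$
H(s,x)=\mathbb E\Big\|x+\sqrt{\tfrac k4(\tfrac14-s)}\,G\Big\|
$$
is convex and Lipschitz in $x$, and satisfies $\partial_sH+\frac k8\Delta H=0$. By Itô's formula, $H(s,Z_s+Z'_s)$ is a submartingale. Comparing $s=0$ with $s=1/4$ gives
$$
\frac{\sqrt k}4\,w(\mathrm{Id})\le kJ(X)+\frac{\sqrt k}8\,w(\mathrm{Id}).
$$
Thus $w(\mathrm{Id})\le8\sqrt k\,J(X)$, and $k\le17\gamma$. ∎

**Corollary 3.1.** *Independent regular vectors satisfy*
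$$
W\Big(\sum_jY_j\Big)\le33\sqrt\gamma\Big(\sum_jW(Y_j)^{-2}\Big)^{-1/2}.
$$

*Proof.* Put $Q_j=\mathbf I(Y_j)$ and $Q=(\sum_jQ_j^{-1})^{-1}$. The score of the sum is a conditional expectation of $\sum_jQQ_j^{-1}\rho_{Y_j}$. This gives the matrix form of (1), namely $\mathbf I(\sum_jY_j)\preceq Q$.

Choose probabilities $\pi_j$ proportional to $w(Q_j)^{-2}$. Let $X$ be the mixture, with these probabilities, of the centered Gaussians with covariances $(\pi_jQ_j)^{-1}$. Its covariance is $Q^{-1}$, and Lemma 1(a) gives
$$
J(X)\le\sum_j\pi_j^{3/2}w(Q_j)=\Big(\sum_jw(Q_j)^{-2}\Big)^{-1/2}.
$$
Now apply Theorem 3 to $X$. ∎

### 3.2 From the Fisher matrix to the $L_1$-Fisher information

A random vector can have a much larger expected norm than a Gaussian with the same covariance. The next lemma shows that for scores, about $\log n$ convolutions almost remove this difference.

The idea is to spend one summand on half of the directions in the divergence. We then freeze that summand and pass the remaining directions to the next one. The directions are selected by projecting a Gaussian perturbation onto a convex body, a device that also appears in discrepancy theory [18].

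**Lemma 4.** *Let $m=1+\lceil\log_2n\rceil$, and let $Y_1,\dots,Y_m$ be independent and regular. Then*
$$
J(Y_1+\dots+Y_m)\le2m\sum_{j=1}^mW(Y_j).
$$

*Proof.* Change coordinates so that $\sum_j\mathbf I(Y_j)=\mathrm{Id}$, and put $w=w(\mathrm{Id})\le\sum_jW(Y_j)$. We prove the following claim by induction on $r$.

*If $Y_1,\dots,Y_r$ are independent and regular with $\mathbf I(Y_j)\preceq\mathrm{Id}$, if $F$ is a subspace of dimension $k$, and if $\Phi:\mathbb R^n\to L$ is smooth and compactly supported, then*
$$
\mathbb E\operatorname{tr}\big(P_F\,D\Phi(Y_1+\dots+Y_r)\big)\le2w\,(r-1+2^{1-r}k). \tag{7}
$$

The lemma is the case $r=m$, $F=\mathbb R^n$. We may assume $k\ge1$. Note that $\mathbb E|P_F\rho_{Y_1}|\le\sqrt k$. For $r=1$, integration by parts and (6) bound the left side of (7) by $2w\sqrt k\le2wk$.

Let $r\ge2$ and put $u(x)=\mathbb E\Phi(x+Y_2+\dots+Y_r)$, which lies in $L$. The left side of (7) is $\mathbb E\operatorname{tr}(P_FDu(Y_1))$. Let $\Pi:F\to P_FL$ be the Euclidean nearest point map, and define
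$$
\pi(y)=\mathbb E\,\Pi(y+\sigma P_FG),\qquad\sigma=2w/k.
$$
The smooth map $\pi:F\to F$ has three properties.

1. Its derivative is symmetric with eigenvalues in $[0,1]$. Indeed, $\Pi$ is $1$-Lipschitz and is the gradient of the convex function $\max_{z\in P_FL}(y\cdot z-|z|^2/2)$.
2. By Gaussian integration by parts,
$$
\operatorname{tr}D\pi(y)=\frac1\sigma\,\mathbb E\big[P_FG\cdot\Pi(y+\sigma P_FG)\big]\le\frac{\mathbb E\|P_FG\|}\sigma\le\frac k2.
$$
3. If $y\in P_FL$, then $\Pi(y)=y$, and so $|y-\pi(y)|\le\sigma\sqrt k$.

Set $\Psi=P_Fu-\pi(P_Fu)$ and $R(x)=D\pi(P_Fu(x))P_F$. The chain rule gives
$$
\operatorname{tr}(P_FDu)=\operatorname{div}\Psi+\operatorname{tr}(R\,Du).
$$
The field $\Psi$ takes values in $F$. By property 3,
$$
\mathbb E\operatorname{div}\Psi(Y_1)=-\mathbb E\big[\Psi(Y_1)\cdot P_F\rho_{Y_1}\big]\le\sigma k=2w.
$$

To bound the other term, fix $x$. By property 1, $R(x)=\int_0^1P_{F_s}\,ds$, where $F_s$ is spanned by the eigenvectors of $R(x)$ with eigenvalue greater than $s$. By property 2, $\int_0^1\dim F_s\,ds\le k/2$. Apply the induction hypothesis to $Y_2,\dots,Y_r$, the subspace $F_s$ and the field $\Phi(x+\cdot)$. Integrating in $s$ gives
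$$
\operatorname{tr}(R(x)Du(x))\le2w\,(r-2+2^{1-r}k).
$$
Adding the two bounds proves (7). ∎

### 3.3 From the $L_1$-Fisher information to the Fisher matrix

In this direction we begin with a bound that loses a factor $n$, and improve it by repeated doubling.

**Lemma 5.** *If $X_1,X_2,X_3$ are independent and regular with $J(X_i)\le1$, then $W(X_1+X_2+X_3)\le2n$.*

*Proof.* By John's theorem we may change coordinates so that $|x|\le\|x\|\le\sqrt n\,|x|$. Then $I_1(X_i)_v\le1$ for every unit vector $v$. For the sum $S$ we have
$$
v^T\mathbf I(S)v=\sup_{\phi\in C_c^\infty}\mathbb E\big[2\partial_v\phi(S)-\phi(S)^2\big].
$$
Condition as in Lemma 2 and apply (4) on the resulting line. This gives
$$
v^T\mathbf I(S)v\le\frac12\sum_{i<j}\mathbb E\frac2{\lambda_i}\,\mathbb E\frac2{\lambda_j}\le\frac32.
$$
Since $w(\mathrm{Id})\le n$, the lemma follows. ∎

**Lemma 6** (Proof in Appendix C)**.** *Let $X,Y$ be independent and regular. Suppose that $J(X)\le1$ and that $W(X),W(Y)\le\Lambda\le2n$. Then, with an absolute constant $C_0\ge1$,*
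$$
W(X+Y)\le C_0\,\gamma^{1/3}\Lambda^{2/3}.
$$

**Lemma 7.** *There is an integer $b\le6\gamma^2$ such that any independent regular $X_1,\dots,X_b$ satisfy*
$$
W(X_1+\dots+X_b)\le C\gamma\max_iJ(X_i).
$$

*Proof.* By scaling, assume that $J(X_i)\le1$. Let $\Lambda_j$ be the supremum of $W$ over sums of $3\cdot2^j$ such vectors. Adding an independent vector increases neither $J$ nor $W$, so $\Lambda_j\le2n$ by Lemma 5. Lemma 6 gives
$$
\frac{\Lambda_{j+1}}{C_0^3\gamma}\le\Big(\frac{\Lambda_j}{C_0^3\gamma}\Big)^{2/3},\qquad\text{hence}\qquad\Lambda_j\le C_0^3\gamma\,(2n)^{(2/3)^j}.
$$
Take $j=\lceil\log_{3/2}\gamma\rceil$. Then $\Lambda_j\le eC_0^3\gamma$, and $b=3\cdot2^j\le6\gamma^2$. ∎

### 3.4 The inequality for all norms

We can now combine these steps to obtain the main result.

**Theorem 4.** *For every norm on $\mathbb R^n$, every $N$, and all independent random vectors $X_1,\dots,X_N$,*
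$$
J(X_1+\dots+X_N)\le C\log^5(4n)\Big(\sum_{i=1}^NJ(X_i)^{-2}\Big)^{-1/2}.
$$

*Proof.* Assume that the summands are regular. Order them so that $a_i=J(X_i)^{-2}$ is nonincreasing, and recall that $A=\sum_i a_i$. Take $m$ and $b$ from Lemmas 4 and 7, and put $r=mb\le C\gamma^3$.

If $a_1\ge A/(2r)$, then $J(S)\le J(X_1)\le\sqrt{2r/A}$, which suffices.

Otherwise $N>2r$. Put $T=\lfloor N/r\rfloor$. By monotonicity,
$$
\sum_{l=1}^Ta_{lr}\ge\frac1r\sum_{i=r}^Na_i\ge\frac{A-ra_1}r\ge\frac A{2r}.
$$
For each $l\le T$, divide the indices $(l-1)r+1,\dots,lr$ into $m$ blocks of size $b$. Let $Z_{l,1},\dots,Z_{l,m}$ be the sums over these blocks. Lemma 7 gives $W(Z_{l,j})\le C\gamma\,a_{lr}^{-1/2}$.

The vectors $Y_j=\sum_lZ_{l,j}$ are independent, and by Corollary 3.1,
$$
W(Y_j)\le C\gamma^{3/2}\sqrt{r/A}.
$$
Finally, Lemmas 1(a) and 4 give
$$
J(S)\le J(Y_1+\dots+Y_m)\le Cm^2\gamma^{3/2}\sqrt{r/A}\le C\gamma^5A^{-1/2}.\qquad∎
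$$

**Remark.** Like the superadditivity in [12], inequality (3) bounds a surface area from below by the variation of slices. Let $K$ be a finite union of convex bodies, and let $g$ be the $N$-fold convolution of $1_K$. Then $N^{n/2}g(s)$ is the volume of the slice of $K^N$ by $\{x_1+\dots+x_N=s\}$, and (3) gives
$$
\int_{\partial K}\|\nu\|\,dS\ge\frac{\sqrt N}{\kappa\,V_n(K)^{N-1}}\int\|\nabla g\|.
$$
Data processing alone gives this with $1$ in place of $\sqrt N/\kappa$.

## 4 Conclusion

The $L_1$-Fisher information satisfies Stam's inequality with the sharp constant $\kappa=\sqrt2$. Changing the norm costs at most a power of $\log n$. The first fact follows from cube slicing. The second rests on a two-way comparison with the Fisher matrix, which becomes valid after polylogarithmically many convolutions.

Several questions remain. The largest Stam constant in dimension $n$ lies between $c\sqrt\gamma$ and $C\gamma^5$, and Theorems 2 and 3 suggest that the lower end is the true order. It would also be interesting to know which families of norms have bounded Stam constants. The $\ell_q$ norms suggest that finite cotype is the relevant condition, and the nuclear norm on matrices is a natural test case.

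## A Proofs of Lemmas 1 and 2

*Lemma 1.* Parts (a) and (b) hold because the quantities in Definition 1 are translation invariant suprema of expectations of bounded continuous functions.

For (c), take a smooth compactly supported $\chi:\mathbb R^n\to[0,1]$ that equals $1$ near the origin, and put $\chi_k=\chi(\cdot/k)$. We have $\chi_k\operatorname{div}\Phi=\operatorname{div}(\chi_k\Phi)-\nabla\chi_k\cdot\Phi$, and $\chi_k\Phi$ takes values in $L$. So the density proportional to $\chi_kf$ has
$$
J\le\frac{J(X)+O(1/k)}{\mathbb E\chi_k(X)}.
$$
Add an independent $G/k$ to a vector with this density, and use (a) and (b). The covariances converge by dominated convergence. ∎

*Lemma 2.* Choose a height $H$ so that $(X,H)$ is uniform on the region under the graph of $f$, and put $Y=P_{v^\perp}X$. The set $\{s:f(Y+sv)>H\}$ is a countable union of bounded open intervals. Let $\omega$ consist of $Y$, $H$ and the interval containing $X\cdot v$. Given $\omega$, the variable $X\cdot v$ is uniform on that interval.

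If $N(y,h)$ denotes the number of intervals, then
$$
\mathbb E\frac2\lambda=\int_{v^\perp}\int_0^\infty2N(y,h)\,dh\,dy=\int|\partial_vf|,
$$
by the coarea formula on each line. ∎

## B Proof of Lemma 3

Scale so that $\sum_ip_i^{3/2}I_1(X_i)_v=1/2$. By Markov's inequality, the indices with $\sqrt{p_i}\,I_1(X_i)_v\le1$ have total weight $\sum p_i\ge1/2$. Discard the other summands, which can only increase the moments of the score.

Condition as in Lemma 2. Cut the $i$th segment into $\lceil\lambda_i/\sqrt{p_i}\rceil$ equal pieces, and condition also on the piece containing $X_i$. Its length $l_i$ satisfies
$$
\tfrac12\min(\lambda_i,\sqrt{p_i})\le l_i\le\sqrt{p_i},\qquad\mathbb E\frac{\sqrt{p_i}}{l_i}\le2+\sqrt{p_i}\,I_1(X_i)_v\le3.
$$
The coordinate of $X_i$, measured from the midpoint of this piece, is $\xi_i=l_iU_i$. Here the $U_i$ are uniform on $[-\frac12,\frac12]$, independent of each other and of the conditioning.

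Put $\tau_i=(l_i^2/4-\xi_i^2)/2$ and $\tau=\sum_i\tau_i$. The function $\tau_i$ vanishes at the ends of the piece and has derivative $-\xi_i$. Write $1=\sum_i\tau_i/\tau$ and integrate the $i$th term by parts in $\xi_i$. For a test function $\phi$ this gives
$$
\mathbb E\,\partial_v\phi(S)=\mathbb E\Big[\phi(S)\Big(\frac{\sum_i\xi_i}\tau-\frac{\sum_i\tau_i\xi_i}{\tau^2}\Big)\Big].
$$
The factor multiplying $\phi(S)$ is at most $(1+|\sum_i\xi_i|)/\tau$ in absolute value. Since $\sum_il_i^2\le1$, Hoeffding's inequality bounds the $L^{2q}$ norm of $\sum_i\xi_i$ by $C\sqrt q$. It remains to show that $\mathbb E\tau^{-2q}\le C^{2q}$, which also justifies the integrability above.

We have $\mathbb E\sqrt{p_i/\tau_i}\le3\sqrt2\,\pi<14$. By Markov's inequality, $\tau_i/p_i$ stochastically dominates $V^2/196$, where $V$ is uniform on $[0,1]$. Using $e^{-x}\le(1+2x/3)^{-3/2}$ and $\int_0^1(1+av^2)^{-3/2}dv=(1+a)^{-1/2}$, we get
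$$
\mathbb Ee^{-z\tau_i}\le(1+zp_i/294)^{-1/2},\qquad z\ge0.
$$
Let $\delta=1/(16q)$. Since $p_i\le\delta$ and $\sum p_i\ge1/2$, concavity of the logarithm gives
$$
\mathbb Ee^{-z\tau}\le(1+z\delta/294)^{-4q}.
$$
Therefore
$$
\mathbb E\tau^{-2q}=\frac1{\Gamma(2q)}\int_0^\infty z^{2q-1}\,\mathbb Ee^{-z\tau}\,dz\le\Big(\frac{294}\delta\Big)^{2q}\frac{\Gamma(2q)}{\Gamma(4q)}\le C^{2q}.\qquad∎
$$

## C Proof of Lemma 6

We split the score of $X$ into a rapidly varying part and a slowly varying part. Adding $Y$ suppresses the first. The second is a conditional expectation of a Gaussian, by the time reversal argument of Lyons and Zheng [14]. This lets us bound it by the method of Pisier's $K$-convexity estimate [17].

Change coordinates so that $\mathbf I(X)+\mathbf I(Y)=\mathrm{Id}$. Then $w=w(\mathrm{Id})\le2\Lambda\le4n$. Let $f$ be the density of $X$ and $\rho$ its score. Consider the diffusion
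$$
dX_s=\rho(X_s)\,ds+\sqrt2\,dB_s,\qquad X_0=X.
$$
It is stationary and reversible. Its semigroup on $L^2(f)$ is $e^{-s\mathcal H}$, where $\mathcal H$ is the nonnegative self-adjoint operator with quadratic form $\mathbb E|\nabla u(X)|^2$; see [2].

Fix $t>0$, let $\chi(z)=(1-e^{-z})/z$, and define
$$
\zeta=\frac1t\int_0^te^{-s\mathcal H}\rho\,ds=\chi(t\mathcal H)\rho,\qquad M=\mathbb E\,\rho(X)\zeta(X)^T.
$$
Since $0\le\chi\le1$, the matrix $M$ is symmetric and $M\succeq\mathbb E\,\zeta(X)\zeta(X)^T$.

*Step 1: the Fisher matrix of $X+Y$.* Let $v$ be a unit vector, and let $\phi\in C_c^\infty$ satisfy $\mathbb E\phi(X+Y)^2\le1$. Put $u(x)=\mathbb E\phi(x+Y)$, so that $\nabla u(x)=-\mathbb E[\phi(x+Y)\rho_Y]$. Since $\mathbf I(Y)\preceq\mathrm{Id}$, we have $|\nabla u(x)|^2\le\mathbb E\phi(x+Y)^2$. Hence $u$ and $\nabla u$ both have norm at most $1$ in $L^2(f)$.

As $(1-\chi(z))^2\le z$, the spectral theorem shows that $u-\chi(t\mathcal H)u$ has norm at most $\sqrt t$. With inner products in $L^2(f)$,
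$$
\mathbb E\,\partial_v\phi(X+Y)=-\langle u,\zeta\cdot v\rangle-\langle u-\chi(t\mathcal H)u,\rho\cdot v\rangle\le\sqrt{v^TMv}+\sqrt t.
$$
The supremum of the left side over $\phi$ is $(v^T\mathbf I(X+Y)v)^{1/2}$. Thus
$$
\mathbf I(X+Y)\preceq2M+2t\,\mathrm{Id}\preceq M^2/t+3t\,\mathrm{Id},
$$
and so
$$
W(X+Y)\le t^{-1/2}\,\mathbb E\|MG\|+\sqrt{3t}\,w. \tag{8}
$$

*Step 2: a Gaussian coupled to $X$.* Define
$$
G=\frac1{\sqrt{2t}}\Big(X_t-X_0+\int_0^t\rho(X_s)\,ds\Big).
$$
Reversing time on $[0,t]$ preserves the law of the path, and turns this expression into $-B_t/\sqrt t$. So $G$ is a standard Gaussian vector. The diffusion equation also gives $\mathbb E[G\mid X_0]=\sqrt{2t}\,\zeta(X_0)$.

Let $F(G)=\mathbb E[\rho(X_0)\mid G]$. Then $\mathbb E\|F(G)\|\le1$ and $\mathbb E|F(G)|^2\le n$. In the Hermite expansion $F=\sum_kF_k$, the term of degree one is
$$
F_1(G)=\mathbb E[\rho(X_0)G^T]\,G=\sqrt{2t}\,MG.
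$$

*Step 3: the term of degree one.* For $|r|\le1$, Mehler's formula gives
$$
\sum_kr^kF_k(G)=\mathbb E\big[F(rG+\sqrt{1-r^2}\,G')\mid G\big],
$$
where $G'$ is an independent copy of $G$. The expected norm of this vector is at most $1$.

Take $q=\lceil\frac32\log_2(4n)\rceil$. For $|r|\le1/2$, orthogonality and (6) give
$$
\mathbb E\Big\|\sum_{k>q}r^kF_k(G)\Big\|\le2w\,2^{-q}\sqrt n\le1.
$$
So the polynomial $r\mapsto\sum_{k\le q}r^kF_k(G)$ is bounded by $2$ on $[-\frac12,\frac12]$ in the norm $\mathbb E\|\cdot\|$. Bernstein's inequality states that $|p'(0)|\le2q\max_{|r|\le1/2}|p(r)|$ for a real polynomial of degree at most $q$. By duality it holds for polynomials with values in any normed space. Hence
$$
\sqrt{2t}\,\mathbb E\|MG\|\le4q.
$$

Substituting in (8) gives $W(X+Y)\le C(\gamma/t+\sqrt t\,\Lambda)$. The choice $t=(\gamma/\Lambda)^{2/3}$ proves the lemma. ∎

## D Example

Let $X$ have density $2^{-n}e^{-\|x\|_1}$, and use the $\ell_q$ norm with $2\le q\le\infty$. Every coordinate of the score is $\pm1$, so $J(X)=n^{1/q}$. The covariance is $2\,\mathrm{Id}$. The standard estimate for the $\ell_q$ norm of a Gaussian vector gives
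$$
J(\sqrt2\,G)=\frac{\mathbb E\|G\|_q}{\sqrt2}\ge c\sqrt{\min(q,\gamma)}\;J(X).
$$
For $q=\infty$, this shows that the factor in Theorem 3 has optimal order.

Now let $X_1,X_2,\dots$ be independent copies of $X$. By the central limit theorem, Lemma 1(b) and (3),
$$
J(\sqrt2\,G)\le\liminf_{N\to\infty}J\Big(\frac{X_1+\dots+X_N}{\sqrt N}\Big)\le\kappa\,J(X).
$$
Therefore $\kappa\ge c\sqrt{\min(q,\gamma)}$, which is the lower bound in Theorem 2.
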